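# On the number of bandwidths needed for a kernel of infinite order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two Fejér kernels with different bandwidths can be combined into a kernel of infinite order, but the Fejér kernel has no mean. This note determines how many moments a probability density may have if a linear combination of $n\ge2$ rescaled copies of it is to be of infinite order. With scalar bandwidths, the moment of order $p$ can be finite if and only if $p<2n-2$. With bandwidth matrices in dimension $d\ge 2$, the same threshold holds for $n=2$ and $n=3$, but it disappears at $n=4$. In fact, for each $d\ge2$ there are four fixed matrices of determinant $\pm1$ such that every Schwartz kernel that is positive at the origin and even in its first coordinate is a combination of the four corresponding copies of some Schwartz probability density. The combinations that reach infinite order from some density with all moments are characterized. Their matrices must generate a group containing a free subgroup of rank two.

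**Keywords.** Bandwidth matrix, bias reduction, flat-top kernel, free group, generalized jackknife, moments.

## 1. Introduction.

Let $X_1,\ldots,X_N$ be an independent sample from a density $f$ on $R^d$ with characteristic function $\phi$. A *kernel* is a real integrable function $\Lambda$ with integral one, and we write $\lambda(s)=\int e^{is\cdot x}\Lambda(x)dx$. The estimator with bandwidth $1/M$ is $\hat f(x)=N^{-1}\sum_i M^d\Lambda(M(x-X_i))$. When $\phi$ is integrable,

$$Bias(\hat f(x))=(2\pi)^{-d}\int\big(\lambda(s/M)-1\big)\phi(s)e^{-is\cdot x}ds .$$

Following Politis and Romano (1992), $\Lambda$ is of *infinite order* if, for each positive integer $r$, the bias is $O(M^{-r})$ whenever $\int|s|^r|\phi(s)|ds<\infty$. By Remark 1 below, this is the same as

$$1-\lambda(s)=O(|s|^r)\quad\text{as } s\to0,\ \text{for every } r. \tag{1}$$

The kernel is *flat-top* if $\lambda=1$ near the origin. For such kernels see also Devroye (1992) and Politis and Romano (1999).

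An older way to reduce bias is the generalized jackknife of Schucany and Sommers (1977), which combines estimators that use one probability density $\Psi$ at several bandwidths. For an invertible matrix $B$, put $T_B\Psi(x)=|\det B|^{-1}\Psi(B^{-1}x)$. A *rule with $n$ terms* is an operator

$$L=\sum_{j=1}^n a_jT_{B_j},\qquad \sum_{j=1}^n a_j=1, \tag{2}$$

with real weights, some of which may be zero. If $\Psi$ has characteristic function $\psi$, the kernel $\Lambda=L\Psi$ has transform $\lambda(s)=\sum_j a_j\psi(B_j^Ts)$.

For a symmetric $\Psi$ with enough moments, $n$ scalar bandwidths give bias of order $M^{-2n}$; see Jones and Foster (1993) for the method, and Ascoli (2018) for the Gaussian case with $n$ growing. Yet Politis and Romano (1992) obtain a flat-top kernel from just two Fejér kernels. They regard this as a paradox, since the Fejér kernel lacks the moments on which the jackknife rests. This raises a question that does not appear to have been considered: *how heavy must the tails of $\Psi$ be, if $n$ copies of it are to reach infinite order?*

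The answer is as follows. The table lists the orders $p$ for which $\int|x|^p\Psi(x)dx$ can be finite.

| | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| $d=1$, or scalar bandwidths | $p<2$ | $p<4$ | $p<2n-2$ |
| $d\ge2$, arbitrary invertible matrices | $p<2$ | $p<4$ | all $p$ at once |

The first row is elementary, and is proved in Section 2. It is akin to the work of Linnik (1953) on identically distributed linear forms, where a similar equation is imposed on $\log\psi$ and the zeros of an exponential sum govern the solutions. The second row is the main result, and is proved in Sections 3 and 4. Section 5 identifies the rules that allow all moments. It shows that they require a free group of matrices, which is also the source of von Neumann's (1929) paradoxical decompositions in the plane.

**Remark 1.** Condition (1) gives bias $o(M^{-r})$ by dominated convergence. For the converse, consider the functions $e^{-|x|^2}\int e^{it\cdot x}\mu(dt)$, normed by $\int(1+|t|)^r|\mu|(dt)$. Each is a linear combination of densities with $\int|s|^r|\phi|<\infty$. By the uniform boundedness principle, the bias at the origin is at most $CM^{-r}$ times the norm, for $M\geq1$. Taking for $\mu$ a unit mass at $-Ms$ and letting $M\to\infty$ gives $|1-\lambda(s)|\le C|s|^r$.

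## 2. Rules with scalar bandwidths.

Throughout, $Y$ is a random vector with density $\Psi$, and $c,C$ are positive constants that may change from line to line. We write $a\asymp b$ when $a/b$ stays between two such constants.

**Theorem 1** *Let $d\ge1$ and $n\ge2$.*

*(i) Suppose that the matrices in (2) are lower triangular (for example, scalar), and that $E|Y|^{2n-2}<\infty$. Then $1-\lambda(s)$ is not $o(|s|^{2n})$.*

*(ii) Let $2n-4<\alpha<2n-2$. There is an even probability density $\Psi(x)\asymp(1+|x|)^{-d-\alpha}$ such that, for any distinct positive $b_1,\ldots,b_n$, some rule with $B_j=b_jI$ makes $L\Psi$ flat-top.*

**Proof.** (i) Suppose that $1-\lambda(s)=o(|s|^{2n})$. If $b_j$ is the upper left entry of $B_j$, then $\lambda(te_1)=\sum_j a_jEe^{itb_jY_1}$. Differentiating at zero gives $\sum_ja_jb_j^{2l}=0$ for $1\le l\le n-1$.

Only the numbers $c_j=b_j^2$ matter from here on. By merging terms and adding terms of weight zero, we may assume that they are distinct. The $a_j$ are then the Lagrange weights for extrapolating from $c_1,\ldots,c_n$ to $0$. The remainder formula for interpolation gives, for $z\ge0$,

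$$1-\sum_ja_je^{-zc_j}=\frac{c_1\cdots c_n}{n!}\,z^ne^{-z\xi},\qquad 0\le\xi\le\max_j c_j .$$

Hence, for $Z$ standard normal and $0<t\le1$,

$$1-E\lambda(tZe_1)=E\Big(1-\sum_ja_je^{-c_jt^2Y_1^2/2}\Big)\ge ct^{2n}.$$

But the left side is $o(t^{2n})$ by dominated convergence, a contradiction.

(ii) Start from the density $\Psi_0(x)=c_0\min(1,|x|^{-d-\alpha})$. Let $R(t)$ be $\cos t$ minus its Taylor polynomial of degree $2n-4$, so that $|R(t)|\le C\min(|t|^{2n-2},|t|^{2n-4})$. The integral $c_0\int R(s\cdot x)|x|^{-d-\alpha}dx$ converges, and by rotation and scaling it equals $\kappa|s|^\alpha$ for a constant $\kappa$. The characteristic function of $\Psi_0$ is therefore

$$P(|s|^2)+\kappa|s|^\alpha+H(s),\qquad H(s)=c_0\int_{|x|\le1}R(s\cdot x)\big(1-|x|^{-d-\alpha}\big)dx .$$

Here $P$ is a polynomial of degree at most $n-2$ with $P(0)=1$. The function $H$ is even and entire, with no terms of degree below $2n-2$.

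Let $\chi\in C_c^\infty$ be real, even, and equal to one near $0$. Let $G_\delta$ have transform $H(s)\chi(s/\delta)$, where $0<\delta\le1$. The functions $\delta^{2-2n}H(\delta s)\chi(s)$ are supported in a fixed compact set, and each of their derivatives is bounded uniformly in $\delta$. Thus

$$|G_\delta(x)|\le C\delta^{d+2n-2}(1+\delta|x|)^{-d-\alpha}\le C\delta^{2n-2-\alpha}(1+|x|)^{-d-\alpha}.$$

For small $\delta$ we get $|G_\delta|\le\Psi_0/2$. Then $\Psi=\Psi_0-G_\delta$ is a probability density with the stated tails, and $\psi(s)=P(|s|^2)+\kappa|s|^\alpha$ near $0$.

It remains to solve the $n$ equations $\sum_j a_j=1$, $\sum_ja_jb_j^\alpha=0$, and $\sum_ja_jb_j^{2l}=0$ for $1\le l\le n-2$. The system is nonsingular, because a nontrivial combination of $n$ distinct powers has at most $n-1$ positive zeros. **QED.**

The Fejér kernel has a characteristic function of this local form, with $d=1$, $n=2$ and $\alpha=1$.

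## 3. Rules with two or three bandwidth matrices.

General matrices have no common eigenvector, so the problem cannot be projected onto a line. A bound survives, however, when one weight stands alone in its sign. The proof uses a change of measure of the kind Kesten (1973) used for products of random matrices.

**Theorem 2** *Let $d\ge1$, and let the matrices in (2) be arbitrary invertible matrices.*

*(i) If $n=2$ and $E|Y|^2<\infty$, then $1-\lambda(s)$ is not $o(|s|^4)$.*

*(ii) Suppose that at most one weight is positive, or at most one is negative, as is always the case for $n=3$. If $E|Y|^4<\infty$, then $1-\lambda(s)$ is not $o(|s|^6)$.*

**Proof.** Assume the contrary, and discard zero weights. Put $\eta(s)=E(1-\cos s\cdot Y)$ and $p_k(s)=E(s\cdot Y)^k$. Since $Y$ has a density, $p_k(s)\asymp|s|^k$ for each even $k$ with $E|Y|^k<\infty$. We have

$$\sum_ja_j\eta(B_j^Ts)=1-\mathrm{Re}\,\lambda(s).$$

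The quadratic terms give $\sum_ja_jp_2(B_j^Ts)=0$, so both signs occur among the weights. Let $a_n$ differ in sign from all the others, and define

$$w_j=-a_j/a_n>0,\qquad C_j=B_j^T(B_n^T)^{-1},\qquad Ug(s)=\sum_{j<n}w_jg(C_js).$$

Then $U\eta-\eta$ is $o(|s|^4)$ in case (i), and $o(|s|^6)$ in case (ii). Moreover,

$$W=\sum_{j<n}w_j=1-1/a_n\ne1. \tag{3}$$

(i) Take $a_n$ to be the positive weight, so that $0<W<1$ and $p_2(C_1^{-1}s)=Wp_2(s)$. The function $q=(p_2/2-\eta)/p_2$ tends to zero at the origin, and $q(C_1s)-q(s)=o(p_2(s))$. Summing this relation over the points $C_1^{-k}s$, $k\ge1$, gives $q(s)=o(|s|^2)$.

On the other hand, $\cos t-1+t^2/2$ is nonnegative, and is at least $ct^4$ on any bounded interval. Hence $q(s)\ge c|s|^2$ near zero, a contradiction.

(ii) Comparing Taylor terms gives $Up_2=p_2$ and $Up_4=p_4$. This time put

$$q=\frac{\eta-p_2/2+p_4/24}{p_4}.$$

The function $1-\cos t-t^2/2+t^4/24$ lies between $0$ and $t^4/24$, and is comparable to $t^6$ on bounded intervals. So $q$ is bounded, and

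$$q(s)\to0\ \text{ as } s\to0,\qquad q(s)\ge c|s|^2\ \text{ for } 0<|s|\le1. \tag{4}$$

Let $S_k$ be the Markov chain on $R^d\setminus\{0\}$ that moves from $s$ to $C_js$ with probability $w_jp_4(C_js)/p_4(s)$. Then

$$e(s):=E_sq(S_1)-q(s)=\frac{U\eta(s)-\eta(s)}{p_4(s)}=o(|s|^2).$$

Also, with $V=p_2/p_4\asymp|s|^{-2}$, the sequence $V(S_k)$ is a martingale.

Suppose that $V(S_k)$ is almost surely constant, for some $k$ and some starting point $s$. The constant is $V(s)$, and every path has positive probability. So every product of $k$ matrices $C_j$ sends $s$ to a vector of length comparable to $|s|$, with constants independent of $k$ and $s$. It follows that $p_2(s)=U^kp_2(s)\asymp W^kp_2(s)$. By (3), this is impossible for $k=k_0$ sufficiently large.

The strict Jensen inequality, homogeneity, and compactness of the unit sphere now give a $\gamma<1$ such that

$$E_sV(S_{k_0})^{1/2}\le\gamma V(s)^{1/2}\quad\text{for all } s\ne0.$$

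Since $V(S_k)^{1/2}$ is a supermartingale, we obtain $\sum_kE_s|S_k|^{-1}\le C_0|s|^{-1}$. In particular $|S_k|\to\infty$ almost surely. Applying the same bound at the first entrance to a shell $\{t/2<|s|\le t\}$ shows that the expected number of visits to the shell is at most $2C_0$, from any starting point.

Let $\tau$ be the first time that $|S_k|>\delta$, where $\delta\max_j\|C_j\|\le1$. For $0<|s|\le\delta$, optional stopping and (4) give

$$q(s)=E_sq(S_\tau)-E_s\sum_{k<\tau}e(S_k)\ \ge\ c\delta^2-2C_0\sum_{i\ge0}\ \sup_{0<|u|\le2^{-i}\delta}|e(u)| .$$

The last sum is $o(\delta^2)$. Fix $\delta$ so that the right side is positive, and let $s\to0$. This contradicts (4). **QED.**

## 4. A family of rules with four terms.

By Theorem 2, a density with all moments needs at least two positive and two negative weights. We now show that, for $d\ge2$, this is enough.

Let $J=\mathrm{diag}(-1,1,\ldots,1)$. Given a matrix $A$, a *word* is a finite product of factors $A$ and $J$, and $\ell(g)$ is the number of factors $A$ in the word $g$. The following lemma adapts the two-generator argument of Kuranishi (1951).

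**Lemma 1** *For $d\ge2$ there is an $A\in SL_d(R)$ whose integer powers are bounded, and such that every element of $SL_d(R)$ is a limit of words.*

**Proof.** Let $P$ be a real monic polynomial of degree $d$ whose roots are distinct integer multiples of $\sqrt{-1}$. The roots sum to zero. With $\sigma=2+\cdots+d$, partial fractions give

$$\frac{P(z)}{\prod_{j=2}^d(z-j)}=z+\sigma-\sum_{j=2}^d\frac{v_j}{z-j},$$

with all $v_j$ real and nonzero. Let $E_{ij}$ be the matrix units, and put

$$D=\mathrm{diag}(-\sigma,2,\ldots,d),\qquad F=\sum_{j=2}^d(E_{1j}+v_jE_{j1}),\qquad A=e^{D+F}.$$

The characteristic polynomial of $D+F$ is $P$. So $e^{t(D+F)}$ has determinant one and period $2\pi$, and the positive powers of $A$ are dense in this circle group.

The closure of the set of words thus contains $A^{-1}$, and is a closed subgroup of $GL_d(R)$. Its Lie algebra contains $D+F$ and $J(D+F)J=D-F$, hence $D$ and $F$. The matrices $E_{1j}$ and $E_{j1}$ are eigenvectors of $[D,\cdot\,]$ with the distinct eigenvalues $\mp(\sigma+j)$, and each occurs in $F$ with a nonzero coefficient. So each belongs to the Lie algebra. They generate all matrices of trace zero, and $SL_d(R)$ is connected. **QED.**

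Fix this $A$. For $h>0$ define

$$L_h=\frac{h+1}{2}\,(T_I+T_J)-\frac h2\,(T_A+T_{JA}). \tag{5}$$

These are the weights $h+1$ and $-h$ of Politis and Romano (1992), each shared between a kernel and its mirror image. All four matrices preserve volume.

**Theorem 3** *Let $d\ge2$. Let $\Lambda$ be a kernel in the Schwartz class with $\Lambda(0)>0$ and $\Lambda(Jx)=\Lambda(x)$. Then, for every sufficiently large $h$, there is a probability density $\Psi$ in the Schwartz class such that*

$$L_h\Psi=\Lambda .$$

*If $\Lambda$ is even, or has compact support, or is $O(e^{-c|x|^\gamma})$ for some $c,\gamma>0$, then $\Psi$ can be chosen with the same property (with the same $\gamma$ and possibly a smaller $c$).*

**Proof.** Let $\mathcal E$ be the real Schwartz class, or its subspace with the relevant support or decay property. Put $\rho=h/(h+1)$, and consider the convex cone

$$\mathcal C_\rho=\{\Phi-\rho T_A\Phi+\Phi'-T_J\Phi':\ \Phi,\Phi'\in\mathcal E,\ \Phi,\Phi'\ge0\}.$$

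It is enough to prove that $\Lambda\in\mathcal C_\rho$ for all $\rho<1$ close to one. Indeed, applying $(T_I+T_J)/2$ then gives $\Lambda=L_h\Psi$ with $\Psi=\Phi/(h+1)$, and integrating gives $\int\Psi=1$. If $\Lambda$ is even, $\Psi$ may be replaced by its even part.

For every nonnegative $u\in\mathcal E$ and every word $g$,

$$u\in\mathcal C_\rho\qquad\text{and}\qquad u-\rho^{\ell(g)}T_gu\in\mathcal C_\rho. \tag{6}$$

For the first relation take $\Phi=\sum_{k\ge0}\rho^kT_A^ku$, which lies in $\mathcal E$ because the powers of $A$ are bounded. The second follows by telescoping along the factors of $g$. We use (6) first to move the negative tail of $\Lambda$ into a ball, and then to cancel all negative mass inside the ball.

*Step 1: a majorant for the tail.* Let $\theta$ be smooth, with $0\le\theta\le1$, $\theta=0$ on $|x|\le1$, and $\theta=1$ on $|x|\ge2$. Convolve $x\mapsto\sup_{|y-x|\le1}|\Lambda(y)|$ with a smooth probability density supported in the unit ball. The result is in $\mathcal E$ and dominates $|\Lambda|$. Multiply it by $\theta$, choose $R>2$ large, and add a small bump along the sphere $|x|=R$. This produces a nonnegative $v\in\mathcal E$ with $v(0)=0$ and

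$$\Lambda+v\ge0\ \text{ on } |x|\ge2,\qquad \Lambda+v>0\ \text{ on } |x|=R,\qquad\int_{|x|>R}(\Lambda+v)<1. \tag{7}$$

*Step 2: moving the tail inward.* The group $SL_d(R)$ is transitive on nonzero vectors. By Lemma 1, each unit vector $x$ therefore satisfies $|g^{-1}x|<1/2$ for some word $g$. A partition of unity on the sphere gives finitely many words $g_i$ and a decomposition $\theta=\sum_i\theta_i$. Here each $\theta_i$ is nonnegative and smooth with bounded derivatives, and $|g_i^{-1}x|\le|x|/2$ on its support. For $1/2\le\rho\le1$ define

$$Q_\rho u(x)=\sum_i\rho^{-\ell(g_i)}\theta_i(g_ix)\,u(g_ix).$$

Applying (6) to each summand gives

$$Q_\rho u-\theta u\in\mathcal C_\rho\qquad\text{for } 0\le u\in\mathcal E,\ \rho<1. \tag{8}$$

For $k\ge1$, the function $Q_\rho^kv(x)$ is a sum of at most $C^k$ terms $\theta_{i_1}(x_1)\cdots\theta_{i_k}(x_k)v(x_k)$, with coefficients at most $C^k$, where $x_0=x$ and $x_j=g_{i_j}x_{j-1}$. On the support of such a term, $|x_1|\ge1$ and $|x_j|\ge2|x_{j-1}|$. So for derivatives of order $|\beta|\le m$,

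$$|\partial^\beta Q_\rho^kv(x)|\le C_m^k\sup\big\{|\partial^{\beta'}v(y)|:\ |\beta'|\le m,\ |y|\ge2^{k-1}\max(1,|x|)\big\}.$$

Since $v$ and its derivatives decrease faster than any power, $V_\rho=\sum_{k\ge0}Q_\rho^kv$ converges in the Schwartz class, uniformly in $\rho$. The case $m=0$ shows that $V_\rho\in\mathcal E$. Also $V_\rho\ge0$, $V_\rho(0)=0$, and $V_\rho\to V_1$ uniformly as $\rho\to1$.

Because $Q_\rho V_\rho=V_\rho-v$, relation (8) gives $(1-\theta)V_\rho-v\in\mathcal C_\rho$. It therefore suffices to show that $\mathcal C_\rho$ contains

$$F_\rho=\Lambda+v-(1-\theta)V_\rho .$$

Words preserve volume, so $\int Q_1V_1=\int\theta V_1$, and hence $\int F_1=1$. Let $K=\{|x|\le R\}$ and $\Omega=\{0<|x|<R\}$. From (7) and $F_1(0)=\Lambda(0)$ we get

$$\int_KF_1>0,\qquad F_1>0\ \text{ on } K\setminus\Omega. \tag{9}$$

*Step 3: cancellation inside the ball.* Let $\mathcal D$ be the cone of finite sums of functions $u-T_gu$, where $g$ is a word, $u\ge0$, and both $u$ and $T_gu$ belong to $C_c^\infty(\Omega)$. We claim that $F_1-D>0$ on $K$ for some $D\in\mathcal D$.

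If not, the Hahn–Banach theorem separates $F_1-\mathcal D$ from the open cone of strictly positive functions in $C(K)$. This gives a nonzero measure $\mu\ge0$ on $K$ with

$$\mu(F_1)\le0,\qquad \mu(D)\ge0\ \text{ for all } D\in\mathcal D .$$

By Lemma 1, the inequality $\mu(u)\ge\mu(T_gu)$ extends to every $g\in SL_d(R)$ that maps the support of $u$ into $\Omega$. Applying it to $T_gu$ and $g^{-1}$ gives equality. By linearity, the sign of $u$ then no longer matters.

Differentiating at $g=I$ shows that $(Gx)\cdot\nabla\mu=0$ in $\Omega$, in the sense of distributions, for every matrix $G$ of trace zero. The vectors $Gx$ span $R^d$ when $x\ne0$, so $\nabla\mu=0$ in $\Omega$. As $\Omega$ is connected, $\mu$ is a multiple of Lebesgue measure there. Now (9) gives $\mu(F_1)>0$, a contradiction. This proves the claim.

Finally, form $D_\rho$ from $D$ by replacing each term $u-T_gu$ with $u-\rho^{\ell(g)}T_gu$. For $\rho$ close to one, $F_\rho-D_\rho$ is positive on $K$, by uniform convergence. Outside $K$ it equals $\Lambda+v\ge0$. By (6), both $F_\rho-D_\rho$ and $D_\rho$ lie in $\mathcal C_\rho$, and so does their sum. **QED.**

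We can now establish the table in the Introduction.

**Corollary 1** *Let $d\ge1$, $n\ge2$ and $p>0$. There exist a probability density $\Psi$ on $R^d$ with $\int|x|^p\Psi<\infty$ and a rule $L$ with $n$ terms, such that $L\Psi$ is of infinite order, if and only if*

$$p<2n-2,\qquad\text{or}\qquad d\ge2\ \text{ and }\ n\ge4 .$$

*In either case $\Psi$ can be taken even and bounded, and $L\Psi$ flat-top. In the second case one $\Psi$ serves for all $p$.*

**Proof.** Necessity follows from Theorems 1(i) and 2. For $p<2n-2$, use Theorem 1(ii) with $\alpha>p$. For $d\ge2$ and $n\ge4$, let $\lambda\in C_c^\infty$ be radial, nonnegative, and equal to one near the origin. Then $\Lambda$ is a radial Schwartz kernel with $\Lambda(0)>0$, and Theorem 3 applies. **QED.**

**Remark 2.** For any $\gamma\in(0,1)$, the function $\lambda$ in the last proof can be chosen in the Gevrey class of index $1/\gamma$. Then $\Lambda$, and hence $\Psi$, is $O(e^{-c|x|^\gamma})$. The exponent $\gamma=1$ is impossible for every rule. It would make $\lambda$ real analytic, so that (1) would force $\lambda\equiv1$, contrary to the Riemann–Lebesgue lemma.

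**Remark 3.** The contrast with the line is already present at finite orders. Let $\beta\in C_c^\infty$ be a radial density with $\beta(0)>0$, and let $P$ represent evaluation at $0$ among the polynomials of degree less than $q$ in $L^2(\beta)$. Then $P\beta$ is a radial kernel of order at least $q$, and is positive at the origin. By Theorem 3, for $d\ge2$ and any $q$, four copies of a suitable *compactly supported* density reach order $q$. On the line, Theorem 1(i) shows that at least $q/2$ copies are needed.

## 5. The rules that allow all moments.

For the rule (2), put $L^*u(x)=\sum_ja_ju(B_jx)$, so that $\int u\,L\Psi=\int(L^*u)\Psi$. A *form* is a real homogeneous polynomial. The next proof uses the familiar device of taking each successive moment very large; cf. Boas (1939).

**Theorem 4** *For any rule $L$, the following are equivalent.*

*(a) $L\Psi$ is of infinite order for some probability density $\Psi$ with all moments finite.*

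*(b) If $u$ is a form of positive degree and $L^*u\ge0$ everywhere, then $L^*u\equiv0$.*

**Proof.** When $\Psi$ has all moments, (1) says that

$$\int(L^*u)\Psi=0\quad\text{for every form } u \text{ of positive degree.} \tag{10}$$

A nonzero nonnegative polynomial is positive almost everywhere, so (a) implies (b).

Assume (b). Let $\mathcal H_k$ be the space of forms of even degree $k\ge2$. Call a linear functional on $\mathcal H_k$ *strictly positive* if it is positive on all nonzero nonnegative forms. By (b), the subspace $L^*\mathcal H_k$ misses the compact convex set of nonnegative forms with mean one on the unit sphere. Separating the two gives a strictly positive functional $m_k$ that vanishes on $L^*\mathcal H_k$.

Every strictly positive functional can be written as $u\mapsto\int uG$, with $G\in C_c^\infty$ even and nonnegative. Indeed, such integrals form a convex cone whose closure, by the bipolar theorem, is the dual of the cone of nonnegative forms. Strictly positive functionals are interior to that closure, and a convex set in finite dimensions contains the interior of its closure.

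Let $\Psi_0$ be the standard normal density, and fix an even density $\beta\in C_c^\infty$. We construct even Schwartz functions $\Psi_2,\Psi_4,\ldots$ inductively. Given $\Psi_{k-2}$, choose $b$ so large that the functional $u\mapsto b\,m_k(u)-\int u\Psi_{k-2}$ is strictly positive on $\mathcal H_k$, and represent it by $G$ as above.

The function $G_t(x)=t^{-k-d}G(x/t)$ has the same moments of degree $k$ as $G$, and its lower moments tend to zero as $t\to\infty$. There is a unique polynomial $P_t$ of degree at most $k$ such that $P_t\beta$ has the same moments as $G_t$ in degrees below $k$, and zero moments in degree $k$. It is even, and its coefficients tend to zero. Choose $t$ so that $|P_t\beta|\le2^{-k}\Psi_0$, and put

$$\Psi_k=\Psi_{k-2}+G_t-P_t\beta .$$

The moments of degree below $k$ are unchanged, and those of degree $k$ are now given by $b\,m_k$.

The subtracted terms have absolute sum at most $\Psi_0/3$, and the added terms are nonnegative. For each even $l\ge0$, the integral $\int|x|^l\Psi_k$ is constant for $k\ge l$. By monotone and dominated convergence, $\Psi_k$ converges almost everywhere, together with all its moments, to an even probability density $\Psi$. It satisfies (10) in even degrees by construction, and in odd degrees by symmetry. **QED.**

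**Remark 4.** The criterion yields an explicit rule in the plane. Let $A$ now be the rotation through $120^\circ$, and let $J$ be the involution $(x_1,x_2)\mapsto(4x_2/3,\,3x_1/4)$. Then (a) holds for

$$L=\tfrac{15}{2}(T_I+T_J)-7\,(T_A+T_{JA}).$$

To see this, put $w=(u+u\circ J)/2$ and $\rho=14/15$. The inequality $L^*u\ge0$ reads $w(x)\ge\rho\,w(Ax)$. Since $A^3=I$, it forces $w\ge0$. Suppose $w\not\equiv0$, so that its degree is at least two, and let $x$ maximize $w$ on the unit circle. One of $x$, $A^{-1}x$, $A^{-2}x$, say $y$, lies within $30^\circ$ of the first coordinate axis. Then $|Jy|^2\le\frac49+\frac{27}{64}=\frac{499}{576}$, and

$$w(x)\le\rho^{-2}w(y)=\rho^{-2}w(Jy)\le\frac{225}{196}\cdot\frac{499}{576}\,w(x)<w(x).$$

Hence $w\equiv0$, so $L^*u\equiv0$ and (b) holds.

The last result uses two facts about matrix groups. First, a finitely generated group of complex matrices either contains a free subgroup of rank two, or has a solvable subgroup of finite index (Tits (1972)). Second, a solvable group of complex matrices has a subgroup of finite index that is triangular in a suitable basis (Mal'cev's theorem; see Wehrfritz (1973, Chapter 3)).

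**Corollary 2** *If $L\Psi$ is of infinite order for a probability density $\Psi$ with all moments finite, then the group generated by $B_1,\ldots,B_n$ contains a free subgroup of rank two.*

**Proof.** Otherwise, by the two facts, a subgroup of finite index fixes some nonzero complex linear form up to scalars. Under the whole group this form has finitely many images up to scalars. Their product $P$ satisfies $|P(B_jx)|^2=c_j|P(x)|^2$, with $c_j>0$. Applying (b) to $\pm|P|^{2k}$ gives $\sum_ja_jc_j^k=0$ for all $k\ge1$. The polynomial $Q(z)=\prod_j(1-z/c_j)$ has constant term one, so $0=\sum_ja_jQ(c_j)=\sum_ja_j=1$, which is absurd. **QED.**

## 6. Some concluding remarks.

On the line, heavy tails are unavoidable. Every density from which two bandwidths reach infinite order has infinite variance, and each further bandwidth raises the moment threshold by exactly two. In higher dimensions this cost can be removed, because volume-preserving matrices can carry the negative tail of a kernel toward the origin, where there is positive mass to absorb it.

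The density in Theorem 3 has to be built for the purpose. Matrices are of no help for an elliptically symmetric $\Psi$, such as the Gaussian. In that case $t\mapsto\lambda(te_1)$ is a combination of $n$ scalar rescalings of one univariate characteristic function, and Theorem 1(i) applies.

Since $\Lambda$ is prescribed in Theorem 3, the combination of the four nonnegative estimators is exactly the estimator with kernel $\Lambda$. A large $h$ therefore does not inflate the variance, and the theorem describes what the jackknife can produce rather than giving a new estimator. The proof gives no formula for $\Psi$ and no bound on $h$. It would be interesting to know how small $\sum_j|a_j|$ can be for a rule with four terms that satisfies Theorem 4(a). Remark 4 shows that $29$ is possible in the plane.
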